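# Which Graphs Have Small ZDDs for Their Subtrees? A Classification of Minor-Closed Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

The subtrees of an $N$-node tree fit in a zero-suppressed binary decision diagram (ZDD) with $O(N\log N)$ nodes, and this bound underlies an exact tree trimming algorithm for text summarization. We ask how far the input can depart from a tree before the bound fails. We consider ordered ZDDs whose items are the vertices and edges of an undirected graph, under the best item order. For every minor-closed class with arbitrarily large connected graphs, the worst-case size is $\Theta(N)$, or $\Theta(N\log N)$, or between $\Omega(N^{\log_3 4})$ and a polynomial, or $2^{\Omega(\sqrt N)}$. The $O(N\log N)$ bound holds exactly when the class excludes a member of each of two explicit families: cacti made of 4-cycles, and trees with an added apex. The exponent $\log_3 4$ is attained. We also show that no order improves the known worst-case bound for trees, and that the exponent for treewidth $k\ge2$ is $\Theta(k\log k)$. On every minor-closed class with the $O(N\log N)$ bound, we find a maximum-weight subtree of length at most $L$ in $O(NL\log N)$ time, for nonnegative integer lengths.

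## 1 Introduction

Several summarization methods represent a text as a tree and select its best subtree within a length limit $L$. Nishino et al. (2015) solve these problems by storing the feasible subtrees in a ZDD $Z$ and running a dynamic programming (DP) algorithm in $O(|Z|L)$ time. Their guarantee rests on the fact that all subtrees of an $N$-node tree can be stored in $O(N\log N)$ nodes (Yasuda et al., 2014).

The DP algorithm does not need the input to be a tree, and some inputs are not. Sentence fusion, for example, selects a tree from a graph of merged parses (Filippova and Strube, 2008). The usual ZDD bounds for graphs are at least exponential in the pathwidth. They do not recover the $O(N\log N)$ bound even for trees, so they do not tell us where it stops holding.

In this paper, we determine where it stops among all minor-closed classes of graphs. There are exactly two obstructions. A class that avoids both has ZDDs of size $O(N\log N)$. A class that contains either one needs $\Omega(N^{\log_3 4})$ nodes, where $\log_3 4\approx1.26$. Thus no minor-closed class has a growth rate such as $N\log^2N$ or $N^{1.1}$.

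The main idea concerns a 2-connected piece of the graph with several branches hanging from it. A ZDD can read one branch before the piece and one after it without duplicating either. A third branch has to be read in between, while the diagram remembers something about the piece, and it is therefore duplicated. The size stays near-linear exactly when this situation cannot be nested arbitrarily deeply.

## 2 Trimming Problems on Graphs

Let $G$ be a connected simple undirected graph with $N$ vertices. Its *items* are its vertices and edges, and $M$ denotes their number. A *subtree* is a nonempty subgraph that is a tree. We identify a subtree with its set of items and write $\mathcal T(G)$ for the family of all subtrees. Each item $e$ has a weight $w_e$ and a nonnegative integer length $l_e$. Given $L\ge1$, the trimming problem is

$$\text{maximize }\sum_{e\in S}w_e\quad\text{subject to }S\in\mathcal T(G),\ \ \sum_{e\in S}l_e\le L.\tag{1}$$

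Let $z(G)$ be the size of the smallest ordered ZDD for $\mathcal T(G)$ over all item orders. A class $\mathcal G$ is *minor-closed* if it is closed under deleting vertices, deleting edges and contracting edges. Let $z_{\mathcal G}(N)$ be the maximum of $z(G)$ over connected $G\in\mathcal G$ with at most $N$ vertices. Constants in bounds on $z_{\mathcal G}$ may depend on $\mathcal G$. We write $\alpha=\log_3 4$.

Three families of graphs govern the answer.

**Ternary Trees** $T_d$ is the complete rooted ternary tree of height $d$. It has $(3^{d+1}-1)/2$ vertices.

**Square Cacti** $Q_d$ has the same vertices as $T_d$. At every internal vertex, the three edges to its children are replaced by a 4-cycle through the vertex and its children.

**Apex Trees** $A_d$ is $T_d$ with one extra vertex $a$ adjacent to all others.

Tab. 1 summarizes the classification, which is proved in Sect. 6.

Table 1: Minor-closed classes with arbitrarily large connected graphs.

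| Case | Condition on $\mathcal G$ | $z_{\mathcal G}(N)$ |
|---|---|---|
| (a) | omits some $T_d$ | $\Theta(N)$ |
| (b) | contains every $T_d$; omits some $Q_d$ and some $A_d$ | $\Theta(N\log N)$ |
| (c) | contains every $Q_d$ or every $A_d$; omits some planar graph | $\Omega(N^\alpha)$ and $N^{O(1)}$ |
| (d) | contains every planar graph | $2^{\Omega(\sqrt N)}$ |

We use the following published results.

- **(F1)** Graphs excluding a fixed forest as a minor have bounded pathwidth (Robertson and Seymour, 1983).
- **(F2)** Graphs excluding a fixed planar graph as a minor have bounded treewidth (Robertson and Seymour, 1986).
- **(F3)** Let $H_1$ become a forest when some vertex is deleted, and let $H_2$ be outerplanar. The 2-connected graphs with neither as a minor have bounded pathwidth (Dang and Thomas, 2017; Huynh et al., 2020).
- **(F4)** A graph of treewidth $k$ has a rooted binary tree decomposition of width at most $3k+2$ and depth $O(\log N)$ (Bodlaender, 1989).
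- **(F5)** For fixed $p$, a path decomposition of width at most $p$ can be found in linear time if one exists (Bodlaender, 1996).

## 3 Zero-suppressed Binary Decision Diagram (ZDD)

In a ZDD (Minato, 1993), the terminals $\bot$ and $\top$ represent the families $\emptyset$ and $\{\emptyset\}$. A branch node with label $e$ has a low child and a high child. It represents the sets of the low child, together with the sets of the high child with $e$ added. All our ZDDs are *ordered*: the labels on every path follow one total order. For each order, the smallest ZDD is the *reduced* one.

Let $P$ be a set of items. The *residual* of $X\subseteq P$ at $P$ is

$$\{Y: Y\cap P=\emptyset,\ X\cup Y\in\mathcal T(G)\}.$$

Distinct residuals at a prefix of the order are represented by distinct nodes. Let $P_e$ be the set of items before $e$. The nodes with label $e$ in the reduced ZDD correspond to the distinct residuals at $P_e$ that have a member containing $e$ (Knuth, 2011, Chap. 7.1.4).

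We call $P$ and its complement the two *sides*. A *mix* of subtrees $S,S'$ takes one side from $S$ and the other side from $S'$. The subtrees *conflict* if one of their two mixes is not a subtree. In that case $S\cap P$ and $S'\cap P$ have different residuals.

For upper bounds we use the standard frontier argument. The *star* of a vertex consists of the vertex and its incident edges. The *boundary* $\partial P$ is the set of vertices whose star meets both sides. Put $\sigma(b)=2(b+1)^b$.

**Proposition 1.** *If $P$ is the disjoint union of $P_1,\dots,P_j$, then there are at most $\prod_i\sigma(|\partial P_i|)$ nonempty residuals at $P$.*

*Proof.* First let $j=1$. For an item set $X$, let $H(X)$ be the graph formed by $X$ and the ends of its edges. If $X\subseteq P$ has a nonempty residual, then $H(X)$ is a forest, and every vertex of $H(X)$ in $P$ belongs to $X$. The *signature* of $X$ records which boundary vertices lie in $H(X)$, how they are grouped into components, and whether some component has no boundary vertex. There are at most $\sigma(|\partial P|)$ signatures.

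Let $X,X'$ have nonempty residuals and equal signatures, and let $Y$ be in the residual of $X$. The graph $H(Y)$ meets $H(X)$ and $H(X')$ only in boundary vertices. A component without a boundary vertex must be the whole subtree, so if there is one, both residuals are $\{\emptyset\}$.

Otherwise, any path between boundary vertices in one of the two forests can be rerouted through the other. Hence $H(X')\cup H(Y)$ is connected and acyclic, because $H(X)\cup H(Y)$ is. The two trees have the same boundary vertices. So a vertex of the new tree that is in $P$ lies in $H(X')$ and belongs to $X'$, and one outside $P$ lies in the old tree and belongs to $Y$. Thus $X'\cup Y$ is a subtree, and by symmetry the residuals are equal.

For general $j$, replacing $X\cap P_i$ by a set with the same residual at $P_i$ does not change the residual of $X$ at $P$. Apply this to each $i$ in turn. ∎

**Proposition 2.** *A graph of pathwidth at most $p$ has an order in which every prefix has at most $p+1$ boundary vertices, so $z(G)=O(N)$ for fixed $p$. A graph with $N\ge2$ and treewidth at most $k$, where $k\ge2$, has $z(G)\le N^{O(k\log k)}$.*

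*Proof.* Assign each vertex to a bag containing it, and each edge to a bag containing both ends. For a path decomposition, list the items bag by bag. The boundary of each prefix lies in the current bag, and $M\le(p+1)N$.

For treewidth, list the items by a post-order of the decomposition in (F4). A prefix consists of the items of $O(\log N)$ complete subtrees of the decomposition and some items of one bag. Each of these pieces has its boundary in a single bag. Proposition 1 gives $\sigma(3k+3)^{O(\log N)}$ nodes per label. ∎

## 4 ZDD Sizes

We now prove lower bounds that hold for every order. Three of them use the following observation.

Fix any order on the vertices of $T_d$. For each internal vertex $x$, consider the earliest and the latest of its proper descendants. Choose one child of $x$ whose subtree contains neither, and call it *enclosed*. For a leaf $t$, let $U(t)$ be the set of ancestors whose child toward $t$ is enclosed, and let $\mu(t)=|U(t)|$. Exactly one of every three siblings is enclosed, so

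$$\sum_t\mu(t)=d\,3^{d-1},\qquad\sum_t2^{\mu(t)}=4^d,\qquad\max_t\mu(t)=d.\tag{2}$$

For $x\in U(t)$, let $W_x$ consist of $x$ and all vertices in the subtrees of its two other children. These sets are pairwise disjoint, avoid $t$, and are connected in $T_d$. Each $W_x\setminus\{x\}$ contains a vertex before $t$ and a vertex after $t$.

**Proposition 3.** *$z(T_d)\ge d\,3^{d-1}=\Omega(N\log N)$. The same holds if only vertices are items.*

*Proof.* Fix an item order and a leaf $t$, and take sides with respect to $P_t$. For $x\in U(t)\cup\{t\}$, let $S_x$ be the subtree formed by $x$ and all its descendants.

Suppose $x$ is above $x'$. Mix $S_x$ and $S_{x'}$ by taking the side that contains $x$ from $S_{x'}$. The mix contains $t$ and a vertex of $W_x\setminus\{x\}$, but not $x$, so it is not a subtree. Thus the $S_x$ conflict pairwise, and they all contain $t$. There are at least $\mu(t)+1$ nodes with label $t$, and Eq. (2) gives the bound. No edge items were used. ∎

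The vertex-only encoding is that of Nishino et al. (2015), so their $O(N\log N)$ size bound is optimal. In a tree, each vertex of $U(t)$ adds one node. In the next two families it doubles the count.

**Proposition 4.** *$z(Q_d)\ge4^d$ and $z(A_d)\ge4^d$. Both bounds are $\Omega(N^\alpha)$.*

*Proof.* Fix an item order and a leaf $t$ of the underlying $T_d$, and take sides with respect to $P_t$. For $x\in U(t)$ with enclosed child $y$, put $K_x=\{x,y\}$ in $Q_d$ and $K_x=\{a\}$ in $A_d$. Let $H_x$ be the subgraph induced by $W_x\cup K_x$, and let $\mathcal F_x$ be the family of its subtrees that contain $K_x$.

We claim that two members of $\mathcal F_x$ conflict. Suppose not, so that $\mathcal F_x$ is closed under mixing.

Every vertex $u\notin K_x$ of $H_x$ is avoided by some member: by $\{a\}$ in $A_d$, and by one of the two $x$–$y$ arcs of the 4-cycle in $Q_d$. Every edge of $H_x$ lies in a spanning tree of $H_x$, which is also a member. Hence $u$ is on the same side as each of its edges in $H_x$, since otherwise some mix contains the edge without $u$.

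In $A_d$, this puts all of the connected set $W_x$ on one side, a contradiction.

In $Q_d$, the four edges of the cycle through $x$ and $y$ are also on one side. Otherwise the cycle edges on each side extend to a spanning tree of $H_x$, and a mix of these two trees contains the cycle. The two other children of $x$ are on the same side as these edges, and so are all their descendants. This puts $W_x\setminus\{x\}$ on one side, again a contradiction. The claim follows.

For each $x\in U(t)$, fix a conflicting pair and choose one of its members. In $A_d$, add $a$, $t$ and the edge $at$. In $Q_d$, add $t$ and, for each proper ancestor $x\notin U(t)$, a fixed arc from $x$ to its child toward $t$. This gives $2^{\mu(t)}$ subtrees containing $t$.

These subtrees and their mixes lie in the union of the graphs $H_x$ and the added items. In that union, a path between two vertices of $H_x$ stays in $H_x$. So a mix that is a subtree meets $H_x$ in a member of $\mathcal F_x$, and two choices that differ at $x$ conflict. There are therefore at least $2^{\mu(t)}$ nodes with label $t$. Sum over $t$ using Eq. (2). ∎

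**Proposition 5.** *The $n\times n$ grid, $n\ge3$, has $z(G)\ge2^{(n-1)/4}$.*

*Proof.* Take a prefix containing exactly $\lfloor n^2/2\rfloor$ vertices. If each side contains all vertices of some row, then every column has vertices on both sides. Otherwise some side contains no full row, and it meets at least $(n-1)/2$ rows. After transposing if necessary, we obtain $j\ge(n-1)/4$ rows of the same parity, each containing adjacent vertices $u_i,u_i'$ on opposite sides.

Deleting these $2j$ vertices leaves a connected graph, because the neighboring rows are intact and $n\ge3$. Fix a spanning tree of it. Independently for each $i$, either add nothing, or add $u_i$, $u_i'$, the edge $u_iu_i'$ and a fixed vertical edge at $u_i$. If two of these $2^j$ subtrees differ at $i$, then one of their mixes contains $u_iu_i'$ without one of its ends. So they conflict pairwise. ∎

**Proposition 6.** *Let $q\ge16$ be an integer and $r=\lfloor q/16\rfloor$. For every $d$, there is a graph with $O(q3^d)$ vertices, treewidth at most $4q+2$, and $z(G)\ge q^{rd}$.*

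*Proof.* Replace every vertex of $T_d$ by a clique on $2q+1$ vertices, join adjacent cliques completely, and add a vertex $a$ adjacent to all others. Bags consisting of $a$ and two adjacent cliques give the treewidth bound.

Fix an item order. Order the vertices of $T_d$ by the position of the median edge of their cliques. Take a leaf $t$ with $\mu(t)=d$, and let $P$ be the prefix before its median edge. Each of the $d$ disjoint sets $W_x$ contains two adjacent vertices, one before $t$ and one after. We obtain $d$ disjoint pairs of adjacent cliques. In each pair, the first clique has at least half its edges in $P$, and the second has at least half outside $P$.

Consider one pair. By averaging, the first clique has a set $C$ of $q$ vertices spanning at least $q(q-1)/4$ edges of $P$. The second has a vertex $h$ joined to a set $C'$ of $q$ of its other vertices by edges outside $P$. Fix a perfect matching between $C$ and $C'$. Our subtrees will always contain this matching, $C$, $C'$, $h$, $a$ and the edge $ah$.

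Next choose a matching $J$ of $r$ edges of $P$ inside $C$. When its edges are chosen one at a time, at least $q(q-1)/4-2qr\ge q^2/16$ edges are always available. So there are at least $(q^2/16)^r/r!\ge q^r$ choices. Together with the fixed matching, $J$ forms a forest on $C\cup C'$. We *complete* it by joining $h$ to one vertex of $C'$ in each component. The completing edges are outside $P$. Doing this in all $d$ pairs gives a subtree.

Suppose two tuples of matchings have $J\ne J'$ in some pair, and let $uv\in J\setminus J'$. Under $J'$, the vertices $u$ and $v$ are in different components, so some completion joins $h$ to both of their partners in $C'$. Under $J$, the same edges close a cycle. Hence different tuples give different residuals at $P$, and there are at least $q^{rd}$ tuples. ∎

## 5 Efficient ZDD Construction

We build a small ZDD for each block of $G$ and combine these by substitution, as Nishino et al. (2015) do for nested trees. The order within a block decides how often each branch is copied.

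**Blocks** A *block* is a maximal 2-connected subgraph or a bridge. Fix a root vertex $\rho$. The *entry* of a block $B$ is its vertex nearest to $\rho$, and its other vertices are its *exits*. Let $\mathrm{own}(B)$ consist of its edges and exits. Every item except $\rho$ is in exactly one set $\mathrm{own}(B)$. Define

$$I(v)=\{v\}\cup\bigcup_{B\text{ with entry }v}I(B),\qquad I(B)=E(B)\cup\bigcup_{u\text{ exit of }B}I(u).$$

Let $G_v$ be the subgraph with item set $I(v)$.

**Order** Choose an order of the blocks entered at each vertex, and an order of each $\mathrm{own}(B)$ that ends with an exit. List $I(v)$ as $v$ followed by the lists of its blocks. List $I(B)$ by listing $\mathrm{own}(B)$ with each exit $u$ replaced by the list of $I(u)$. The list of $I(\rho)$ is our item order.

Let $D_B$ be the reduced ZDD of $\mathcal T(B)$, with the entry first and then $\mathrm{own}(B)$ in the chosen order. Suppose that every $D_B$ has at most $s$ nodes per label. The *rooted part* of $D_B$ is the diagram starting at the high child of its root. For an exit $u$, let $m(u)\le s$ be the number of distinct high children of the nodes labeled $u$ in the rooted part.

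Two positions give $m(u)=1$. If $u$ is first in $\mathrm{own}(B)$, only one node of the rooted part has label $u$. If $u$ is last, all its high edges lead to $\top$.

**Substitution** We define ZDDs $R_v$ and $R_B$, where $B$ has entry $v$. They represent the subsets of $I(v)\setminus\{v\}$ and of $I(B)$, respectively, that form a subtree together with $v$.

To obtain $R_v$, concatenate the diagrams $R_B$ of its blocks, replacing $\top$ in each by the root of the next. If $v$ is the entry of no block, then $R_v=\top$.

To *expand* a diagram over $\mathrm{own}(B)$, take each exit $u$ and each distinct high child $y$ of the nodes labeled $u$. Insert one copy of $R_u$ into the high edges from these nodes to $y$, with $y$ in place of $\top$. The result respects the item order.

A subtree inside $I(B)\cup\{v\}$ that meets $B$ consists of a subtree of $B$ and, for each exit $u$ it contains, a subtree of $G_u$ containing $u$. Conversely, every such union is a subtree. So we can take $R_B$ to be the expansion of the rooted part of $D_B$. The numbers $r(v)$ and $r(B)$ of branch nodes in $R_v$ and $R_B$ satisfy

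$$r(v)=\sum_{B\text{ with entry }v}r(B),\qquad r(B)\le s\,|\mathrm{own}(B)|+\sum_{u\text{ exit of }B}m(u)\,r(u).\tag{3}$$

**Proposition 7.** *$\mathcal T(G)$ has an ordered ZDD of size*

$$O\Big(s\Big(M+\sum_u r(u)+\sum_B r(B)\Big)\Big),\tag{4}$$

*where the sums range over the exits that are not last in their block and the blocks that are not last at their entry. Given the diagrams $D_B$, it can be built within the same time bound.*

*Proof.* Working from the deepest blocks upward, expand the whole of each $D_B$ except its root. An exit $u$ that is not last needs at most $s$ copies of $R_u$.

For the last exit $u$, the diagram $R_u$ is inserted with $\top$ unchanged. Its final segment is $R_{B'}$, where $B'$ is the last block at $u$. A node representing this family already exists in the expansion of $D_{B'}$. We point to that node and copy only the earlier blocks at $u$. We build $R_\rho$ in the same way.

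Now classify subtrees $S$ by their earliest item $e$. If $e=\rho$, the possible sets $S\setminus\{e\}$ are represented by $R_\rho$. Otherwise $e\in\mathrm{own}(B)$ for one block $B$. The entry of $B$ precedes $e$ and is absent, so $S\subseteq I(B)$. The part of $S$ in $B$ also has earliest item $e$. Hence the all-low path from the root of $D_B$ has a node labeled $e$. After expansion, its high child represents exactly the possible sets $S\setminus\{e\}$, because every list $I(u)$ starts with $u$.

Create one node for each item that is earliest in some subtree, with the high child just identified. Chain these nodes by low edges in item order, ending in $\bot$. The result represents $\mathcal T(G)$ and has size (4). Each copy of an $R_u$ or $R_B$ is generated recursively when it is needed, in time proportional to its size. ∎

It remains to decide which two exits receive the first and last positions. We use a variant of the Strahler number. The *rank* of a vertex is the largest rank of a block entered at it, or 0 if there is none. The rank of a block is the largest rank of its exits, plus one if at least three exits attain that value.

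**Proposition 8.** *If $v$ has rank at least $d$, then $G_v$ has a $Q_d$ minor in which the branch set of the root contains $v$.*

*Proof.* We first show that any four vertices of a 2-connected graph $H$ lie in distinct branch sets of a 4-cycle minor. Let $w$ be a fifth vertex. It has a neighbor $u$ that is not a cut vertex of $H-w$. Indeed, if $H-w$ has a cut vertex, 2-connectivity forces such a neighbor in an end block of $H-w$. Since $H-w-u$ is connected, contracting $w$ into $u$ preserves 2-connectivity. Repeating this leaves a 2-connected graph on the four given vertices, and such a graph contains a 4-cycle.

Now use induction on $|I(v)|$. The case $d=0$ is trivial. Otherwise some block $B$ entered at $v$ has rank at least $d$. If an exit $u$ of $B$ has rank at least $d$, take the minor in $G_u$ and add a $v$–$u$ path in $B$ to the branch set of its root. If not, three exits have rank $d-1$. Take a 4-cycle minor of $B$ on $v$ and these exits, and attach their three $Q_{d-1}$ minors. ∎

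**Proposition 9.** *Fix $d$. If $G$ has neither $Q_d$ nor $A_d$ as a minor, then an ordered ZDD of size $O(N\log N)$ for $\mathcal T(G)$ can be built in $O(N\log N)$ time.*

*Proof.* The graph $Q_d$ is outerplanar and $A_d-a$ is a tree. By (F3), every block has pathwidth at most some $p=p(d)$, and so $M=O(N)$. By Proposition 8, all ranks are less than $d$.

At each vertex, put a block with the largest $I(B)$ last. In a block with at least two exits, take two exits of highest rank. Put the one with the larger $I(u)$ last in $\mathrm{own}(B)$, and the other first. Call any further exits *middle*. In a bridge, the only exit goes last. Order the remaining items of each block as in Proposition 2.

We have moved at most three vertices from that order, counting the entry. Every prefix of a block therefore has at most $p+4$ boundary vertices, and we can take $s=\sigma(p+4)$.

First and last exits have $m(u)=1$. A middle exit has $m(u)\le s$ and has smaller rank than its block. Induction with Eq. (3) gives

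$$r(v)\le s^{\mathrm{rank}(v)+1}(|I(v)|-1),\qquad r(B)\le s^{\mathrm{rank}(B)+1}|I(B)|.$$

So it suffices to count how many of the sets $I(u)$ and $I(B)$ in (4) contain a given item. Consider the sets belonging to first exits and to blocks that are not last. Each is at most half as large as any other such set containing it, so an item lies in $O(\log M)$ of them. Nested middle exits have strictly decreasing ranks, so an item lies in at most $d$ of their sets. Hence (4) is $O(s^{d+1}M(\log M+d))=O(N\log N)$.

Blocks, ranks and sizes are computed in linear time, and so are the path decompositions, by (F5). Each $D_B$ is obtained in linear time by the standard top-down construction (Sekine et al., 1995; Kawahara et al., 2017), with the constantly many signatures as states, followed by reduction. Proposition 7 completes the proof. ∎

The same construction matches Proposition 4 on square cacti.

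**Proposition 10.** *If every block of $G$ is an edge, a triangle or a 4-cycle, then $z(G)=O(N^\alpha)$.*

*Proof.* Here $M=O(N)$ and $s$ is an absolute constant. At each vertex put a largest block last. In each block, compare the exits by $|I(u)|$. List the second largest, the third largest, the edges, and finally the largest, skipping exits that do not exist. Only one item of $\mathrm{own}(B)$ precedes the third largest exit, so it has $m(u)\le2$. The others have $m(u)=1$.

For $n_1\ge n_2\ge n_3\ge0$,

$$(n_1^\alpha+n_2^\alpha+2n_3^\alpha)^{1/\alpha}\le n_1+n_2+n_3.$$

To see this, write the vector as a nonnegative combination of $(1,0,0)$, $(1,1,0)$ and $(1,1,1)$. The left side is a norm, and its values on these vectors are $1$, $2^{1/\alpha}\le2$ and $4^{1/\alpha}=3$. The triangle inequality gives the claim.

Induction with Eq. (3) now gives $r(v)\le s(|I(v)|-1)^\alpha$ and $r(B)\le s|I(B)|^\alpha$. The sets in (4) that lie inside exactly $i$ other such sets are pairwise disjoint and have size at most $M/2^i$. Their $\alpha$-th powers sum to at most $M(M/2^i)^{\alpha-1}$. Summing over $i$ gives $O(M^\alpha)$. ∎

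## 6 Classification and Dynamic Programming Algorithm

We can now prove the main result.

**Proposition 11.** *Every minor-closed class with arbitrarily large connected graphs falls into exactly one case of Tab. 1 and has the size stated there. In particular, $z_{\mathcal G}(N)=O(N\log N)$ if and only if $\mathcal G$ omits some $Q_d$ and some $A_d$, and otherwise $z_{\mathcal G}(N)=\Omega(N^\alpha)$. Some minor-closed class has $z_{\mathcal G}(N)=\Theta(N^\alpha)$.*

*Proof.* Consecutive members of each of our graph families differ in size by a bounded factor, so the lower bounds of Sect. 4 extend to all large $N$.

(a) The upper bound follows from (F1) and Proposition 2. By contraction, $\mathcal G$ has a connected graph of every order, and each vertex labels at least one ZDD node.

(b) Both families are increasing under taking subgraphs, so one value of $d$ serves for both exclusions. Apply Propositions 3 and 9.

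(c) Apply Proposition 4, (F2) and Proposition 2.

(d) Apply Proposition 5.

The four conditions are exhaustive, and their growth rates show that they are mutually exclusive. The graphs whose 2-connected blocks are triangles or 4-cycles form a minor-closed class containing every $Q_d$. By Propositions 4 and 10, its size is $\Theta(N^\alpha)$. ∎

**Proposition 12.** *There are absolute constants $c,c'>0$ such that, for every $k\ge2$ and all $N$ sufficiently large in terms of $k$, the class $\mathcal G$ of graphs of treewidth at most $k$ satisfies*

$$N^{ck\log k}\le z_{\mathcal G}(N)\le N^{c'k\log k}.$$

*Proof.* Proposition 2 gives the upper bound. For $k\ge66$, use Proposition 6 with $q=\lfloor(k-2)/4\rfloor$ and the largest $d$ that gives at most $N$ vertices. For large $N$, we have $d\ge\frac12\log_3N$. For $k<66$, use $Q_d$, which has treewidth 2. ∎

**Proposition 13.** *On every fixed minor-closed class in case (a) or (b), problem (1) can be solved exactly in $O(NL\log N)$ time, including ZDD construction.*

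*Proof.* Given an ordered ZDD $Z$, the DP algorithm of Nishino et al. (2015, Propositions 1 and 2) finds a maximum-weight member of length at most $L$ in $O(|Z|L)$ time. Apply it to the ZDD of Proposition 9. ∎

## 7 Discussion

Small changes to the input can cross the gap. Trees with a fixed number of added edges keep the $O(N\log N)$ bound, because taking minors cannot increase the number of independent cycles. A single added vertex can force $\Omega(N^{1.26})$ nodes. Likewise, any cactus of triangles has an $O(N\log N)$ ZDD, whereas cacti of 4-cycles can need $\Omega(N^{1.26})$ nodes.

Our lower bounds concern ordered ZDDs and do not rule out faster algorithms of other kinds for problem (1). The constants in Proposition 9 depend on (F3) and can be large, and we report no experiments. Outside trees, it matters that edges are items. Connected vertex sets form a different family, which we have not classified.

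## 8 Related Work

The closest results are the $O(N\log N)$ upper bound of Yasuda et al. (2014) and its extension to multi-rooted and nested trees by Nishino et al. (2015). Placing the largest branch last and substituting one ZDD into another come from those papers. We add the use of both end positions of a block, allocated by rank, and the matching lower bounds. Kumabe et al. (2018) also obtain $O(NL\log N)$ time for connected knapsack on trees. For bounded treewidth, Dey et al. (2023) give an algorithm that is linear in $N$ but quadratic in the pseudo-polynomial factor.

The signatures of Proposition 1 are those of frontier-based construction (Sekine et al., 1995; Kawahara et al., 2017), and Proposition 2 is a routine consequence. Nishino et al. (2017) obtain bounds in terms of branchwidth for matchings and paths by moving to a more general kind of diagram.

For CNFs of treewidth $k$, ordered BDDs have size $N^{O(k)}$ (Ferrara et al., 2005), and $N^{\Omega(k)}$ can be necessary (Razgon, 2014). Kučera and Martinek (2026) carry this lower bound over to models of monadic second-order formulas, and Amarilli et al. (2020) relate diagram size to width parameters more generally. A boundary at bounded treewidth, between cases (c) and (d), is what this literature suggests. We know of no earlier result on the boundary between (b) and (c), which already occurs within treewidth 2.

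The enclosed-child observation is the classical three-branch argument from graph searching (Parsons, 1978). Razgon uses a version of it on the trees of cliques that we adapt in Proposition 6. There it finds one wide prefix, while Propositions 3 and 4 sum over all leaves to obtain the exact orders of growth for trees and square cacti. The factor $\log k$ in Proposition 12 comes from counting partitions, as in the communication complexity of connectivity (Hajnal et al., 1988).

## 9 Conclusion

We have classified minor-closed graph classes by the size of the best ordered ZDD for their subtrees, with vertices and edges as items. The $O(N\log N)$ bound for trees is optimal. It extends, together with the $O(NL\log N)$ trimming algorithm, to every class that excludes a square cactus and an apex tree. Every other minor-closed class needs $\Omega(N^{\log_3 4})$ nodes, and this exponent is best possible.
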